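# Under Price Forecast Errors, the Best Rate for Elasticities That Straddle Unity Has an Elbow

Claude

*Autonomous unpublished manuscript*

## Abstract

El Badawi, Gallant, and Souza showed that elasticities can be estimated consistently when functional form is unknown. One of the data generating mechanisms they describe has firms act on unobserved price forecasts. We ask how far consistency can be sharpened under that mechanism when some principal elasticities of substitution exceed one and others fall below one.

There are $N\ge3$ inputs and constant returns. The cost function has $m\ge3$ bounded derivatives, and the share map has a Lipschitz inverse. Forecast errors are bounded, centered, and independent of observed prices, with a smooth density that vanishes flatly. Loss is uniform over an interior price region.

Put $\beta=m-2$. If $N=3$ or $N\le4m-11$, the minimax rate is $(\log n/n)^{\beta/(2\beta+N)}$, which lies strictly between the regression and density estimation rates. If $N\ge4m-2$, every estimator misses this rate by a power of $n$, because random wrinkles in the cost function can conceal a focusing wave. For all $m$ and $N$, our upper and lower bounds agree on the reduction in effective dimension relative to regression, up to a factor $1+O(1/N)$.

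## 1. Introduction and Main Result

Let a firm use $N\ge3$ inputs under constant returns, and put $d=N-1$. Deflate all prices by that of the last input, and let $g$ be unit cost as a function of the $d$ deflated prices. With exponentials and logarithms of vectors taken componentwise, write
$$\varphi(z)=\log g(\exp z).$$
Shephard's lemma gives the first $d$ cost shares as $S=\nabla\varphi$. The Allen elasticities of substitution are
$$\sigma_{ij}(z\mid\varphi)=1+\frac{\partial_i\partial_j\varphi(z)-\delta_{ij}S_i(z)}{S_i(z)S_j(z)},\qquad i,j\le d .$$
Those involving the last input follow by adding up.

El Badawi, Gallant, and Souza (1982) prove that the Fourier flexible form estimates these elasticities uniformly consistently, given bounds on $m\ge3$ derivatives and an identification condition. They give no rate. They name two sources of randomness: errors added to the shares, and errors in the firm's price forecasts. For deflated prices the second reads
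$$y_t=S\big(\log(x_t-e_t)\big),\qquad t=1,\dots,n, \tag{1}$$
with $(x_t,y_t)$ observed. The same equation holds when $x_t$ is a market price and the firm pays an unrecorded price $x_t-e_t$.

Write $E^t$ for the closed $t$-neighborhood of a set $E$. Fix positive constants $a,b,\eta$, bounded open boxes $\mathcal X$ and $\mathcal Z$, and a closed box $\mathcal X_0$ with nonempty interior, such that
$$\mathcal X_0^{3\eta}\subset\mathcal X,\qquad \mathcal X^{\eta}\subset\exp\mathcal Z .$$
Elasticities are to be estimated on $\mathcal Z_0=\log\mathcal X_0$.

**Assumption 1.** The pairs $(x_t,e_t)$ are independent and identically distributed, and $x_t$ is independent of $e_t$. Prices $x_t$ lie in $\mathcal X$ and have a density $w\ge a$ there. Errors have mean zero and a density $f$ supported in $\{|e|\le\eta\}$, with $\|f\|_{C^d(\mathbb R^d)}\le b$.

Let $\mathcal G$ consist of the $\varphi\in C^m(\mathcal Z)$ whose derivatives of orders $1$ through $m$ are bounded by $b$ and whose $N$ shares are at least $a$.

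**Assumption 2.** The technology belongs to the class $\mathcal M$ of those $\varphi\in\mathcal G$ for which $D^2\varphi$ is indefinite and
$$|S(z)-S(z')|\ge a|z-z'|\qquad\text{for } z,z'\in\mathcal Z .$$

Indefiniteness is compatible with concavity of $g$. It says that the principal elasticities of substitution lie on both sides of one.¹ For a nested CES technology with three inputs, these are the elasticities of the two nests. The estimates $0.67$ and $1.67$ of Krusell, Ohanian, Ríos-Rull, and Violante (2000) are an instance.

Only the lower bounds use the next condition. The usual bump density, proportional to $\exp[-1/(\eta^2-|e|^2)]$, satisfies it.

**Assumption 3.** The density $f$ is infinitely differentiable, and $|D^\alpha f|\le C_\alpha f^{1/2}$ for every $\alpha$.

For a class $\mathcal H$ define
$$\mathcal R_n(\mathcal H)=\inf_{\hat\sigma}\ \sup_{\varphi\in\mathcal H}\ E\sup_{z\in\mathcal Z_0}\max_{i,j\le d}|\hat\sigma_{ij}(z)-\sigma_{ij}(z\mid\varphi)| ,$$
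where the estimator may use $f$ and $w$. Call $\varphi_0$ *interior* to $\mathcal G$ or $\mathcal M$ if it is infinitely differentiable near $\bar{\mathcal Z}$ and satisfies the defining conditions with a larger $a$ and a smaller $b$. A *neighborhood* of $\varphi_0$ is a set
$$\mathcal N=\{\varphi\in C^\infty(\mathcal Z):\|\nabla\varphi-\nabla\varphi_0\|_{C^{m-1}}\le\varepsilon_0\},\qquad\varepsilon_0>0 .$$
Small neighborhoods of an interior technology stay in the class. They also preserve uniform negative definiteness of $D^2g$, so imposing concavity does not defeat the lower bounds below.

Put $\beta=m-2$ and
$$\rho_n(\gamma)=(\log n/n)^{\beta/(2\beta+N+1-\gamma)} .$$
Then $\rho_n(0)$ is Stone's (1982) rate for the gradient of a regression function with $m-1$ derivatives in $d$ variables. It is the benchmark for additive share errors. At the other end, $\rho_n(2)$ is the usual rate for a density with $\beta$ derivatives. Thus $\gamma$ counts the dimensions saved relative to regression.

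Errors of the form (1) are Berkson errors. Delaigle, Hall, and Qiu (2006) and Blundell, Horowitz, and Parey (2022) treat them together with a second disturbance in the response. Without that disturbance, (1) is an invertible system of the kind whose identification Matzkin (2008) studies, and the density of the response carries information. For a scalar response, Horowitz (1996) estimates an unknown transformation faster than regression would allow.

The closest multivariate work concerns gradients of convex potentials. Hütter and Rigollet (2021) find minimax rates for such maps. Manole, Balakrishnan, Niles-Weed, and Wasserman (2023) obtain pointwise results by linearizing an elliptic Monge–Ampère equation. Under Assumption 2 that equation is not elliptic. Brogat-Motte, Bona-Pellissier, Meanti, and Rosasco (2026) give upper bounds for regression supplemented by observations of a linear differential operator, leaving minimax optimality and nonlinear operators open. In our problem the nonlinearity changes the answer.

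Define
$$\gamma_-=\min\Big\{1,\frac{2\beta(N+4\beta+3)}{N^2+3N+12\beta}\Big\},\qquad
\gamma_+=\min\Big\{1,\frac{2\beta(N+4\beta+7)+16}{N^2-6N+8\beta+13}\Big\},$$
except that $\gamma_-=1$ when $N=3$.

**Theorem 1.** Let $N\ge3$ and $m\ge3$, and let Assumptions 1 and 2 hold. The following are true for large $n$, with positive constants independent of $n$.

(i) An estimator that uses neither $f$ nor $w$ has risk at most $C\rho_n(\gamma_-)$, uniformly over $\mathcal M$.

(ii) Under Assumption 3, every neighborhood $\mathcal N$ of every $\varphi_0$ interior to $\mathcal M$ satisfies $\mathcal R_n(\mathcal N)\ge c\rho_n(1)$.

(iii) If, in addition to the conditions of (ii), $\varphi_0$ is Translog (that is, quadratic) and $N\ge4m-2$, then $\gamma_+<1$ and
$$\mathcal R_n(\mathcal N)\ge c\,n^{-\beta/(2\beta+N+1-\gamma_+)} .$$

In the two fractions, denominator minus numerator equals, respectively,
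$$(N-4\beta+3)(N+2\beta)\qquad\text{and}\qquad(N-4\beta-5)(N+2\beta-1)-8 .$$
So $\rho_n(1)$ is the exact minimax rate when $N=3$ or $N\le4m-11$, and it is unattainable when $N\ge4m-2$. For each $m$, at most eight values of $N$ lie between these ranges. With $m=3$, for example, the rate for three inputs is $(\log n/n)^{1/5}$, while $\rho_n(1)$ fails from ten inputs on.

The formulas also give, uniformly in $m$,
$$\gamma_\pm=\min\{1,\ 2t+8t^2\}\,\big(1+O(1/N)\big),\qquad t=\beta/N .$$
The saving over regression is therefore always positive, but it tends to zero as inputs are added.

Some nondegeneracy condition on the share map is necessary. Derivative bounds alone yield no polynomial rate, even near a Cobb–Douglas technology.

**Proposition 1.** Let Assumptions 1 and 3 hold, and let $\varphi_0$ be a Translog interior to $\mathcal G$ with singular Hessian. Then $n^c\,\mathcal R_n(\mathcal N)\to\infty$ for every $c>0$ and every neighborhood $\mathcal N$ of $\varphi_0$.

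We do not determine the exact exponent when $\gamma_-<\gamma_+$, and we do not treat definite Hessians. The estimator in (i) serves to establish attainability. It is not a Fourier flexible form, and we make no claim about its computational cost.

Section 2 prepares the proofs, Section 3 proves (i), and Section 4 proves the lower bounds.

## 2. Structure of the Problem

Let $T=S^{-1}$. Its Jacobian is symmetric, and its derivatives through order $m-1$ are bounded uniformly over $\mathcal M$. Since $S$ is open and expands distances by at least $a$,
$$S(B(z,t))\supset B(S(z),at)\qquad\text{whenever } B(z,t)\subset\mathcal Z. \tag{2}$$
The conditional density of the log forecast is $q(z\mid x)=f(x-\exp z)\exp(\sum_i z_i)$. An observation therefore has density
$$w(x)\,q(T(y)\mid x)\,|\det DT(y)| .$$

A heuristic explains the rates. Replacing $T$ by $T+\nabla h$ changes the second factor through $\nabla h$. To first order it changes the third through
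$$Lh=\operatorname{tr}(AD^2h),\qquad A=(DT)^{-1}.$$
A perturbation of frequency $\xi$ thus carries information of order $|\xi|^2+(\xi^\top A\xi)^2$. When $A$ is indefinite, the second term vanishes on a cone. Frequencies near the cone are as hard to estimate as in regression, but they fill one dimension fewer. This suggests $\gamma=1$. The quadratic part of the determinant is what spoils that conclusion for large $N$.

Throughout, $n$ is large, $C$ and $c$ are positive constants, and $\|\cdot\|_p$ is a Lebesgue norm. Fix a smooth even kernel $K$ supported in the unit ball, with integral one and vanishing moments of orders $1$ through $m$. Write $K_\lambda(y)=\lambda^dK(\lambda y)$.

The first lemma permits us to perturb the inverse share map.

**Lemma 1.** Let $\varphi_0$ be interior to $\mathcal M$, with maps $S_0,T_0$ and $A=(DT_0)^{-1}$. Let $U$ be a closed ball in $S_0(\operatorname{int}\mathcal Z_0)$. Let $H$ be smooth, supported in $U$, and small in $C^m$. Then $T_0+\nabla H$ is the inverse share map of a smooth $\varphi_H$ with
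$$\|\nabla\varphi_H-\nabla\varphi_0\|_{C^{m-1}}\le C\|H\|_{C^m}.$$
Moreover, on $\mathcal Z_0$,
$$\sigma_{ij}(z\mid\varphi_H)-\sigma_{ij}(z\mid\varphi_0)
=-\frac{(A\,D^2H\,A)_{ij}(S_0(z))}{S_{0i}(z)S_{0j}(z)}+O\big(\|\nabla H\|_\infty+\|D^2H\|_\infty^2\big). \tag{3}$$

*Proof.* The map $\Theta(z)=z+\nabla H(S_0(z))$ is a small, compactly supported perturbation of the identity. It is therefore a diffeomorphism of $\mathcal Z$, and $\|\Theta^{-1}-\mathrm{id}\|_{C^{m-1}}\le C\|H\|_{C^m}$. The inverse of $S_H=S_0\circ\Theta^{-1}$ is $T_0+\nabla H$. Hence
$$DS_H=(DT_0+D^2H)^{-1}\circ S_H$$
is symmetric, and $S_H$ is a gradient on the box $\mathcal Z$. The norm bound follows from smoothness of $S_0$. For (3), use $|S_H-S_0|\le C\|\nabla H\|_\infty$ and the bound on $D^3H$, and expand the matrix inverse. ∎

Next we identify functionals that can be estimated without knowing $f$ or $w$. Put
$$\mathcal X^\circ=\{p:\bar B(p,\eta)\subset\mathcal X\},\qquad J=\exp\Big(\sum_iT_i\Big)|\det DT| .$$
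For $F(x,y)=u(y)+v(y)\cdot x$, let
$$I(F)=\int_{\mathcal X}E[F(x,y_t)\mid x_t=x]\,dx .$$

**Lemma 2.** There is an estimator $\hat I(F)$ based on $\ell$ observations, linear in $F$ and not involving $f$, $w$, or $\varphi$, such that
$$E|\hat I(F)-I(F)|^2\le C(\|u\|_2^2+\|v\|_2^2)/\ell .$$
If $u$ and $v$ vanish outside $S(\log\mathcal X^\circ)$, then
$$I(F)=\int(u+v\cdot\exp T)\,J\,dy. \tag{4}$$

*Proof.* We use kernel balancing weights, as in Kallus (2020). Point evaluations are uniformly bounded functionals on the Sobolev space $H^d(\mathcal X)$. Choose weights $\varpi_t\in[0,1/(a\ell)]$ to minimize the dual norm of
$$\mu\mapsto\sum_t\varpi_t\mu(x_t)-\int_{\mathcal X}\mu ,$$
breaking ties by Euclidean length. The weights $1/(\ell w(x_t))$ are feasible. They make this functional an average of independent, bounded, centered elements of a Hilbert space. So the minimized norm has second moment at most $C/\ell$.

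Set $\hat I(F)=\sum_t\varpi_tF(x_t,y_t)$. The conditional mean of $F$ is
$$\mu(x)=\int F(x,S(\log p))f(x-p)\,dp .$$
By a change of variables, both $\|\mu\|_{H^d}^2$ and the conditional second moment of $F$ are at most $C(\|u\|_2^2+\|v\|_2^2)$. Conditioning on the prices gives the risk bound.

For $p\in\mathcal X^\circ$ we have $\int_{\mathcal X}f(x-p)\,dx=1$ and $\int_{\mathcal X}xf(x-p)\,dx=p$. Substituting $p=\exp T(y)$ gives (4). ∎

The next inequality is the source of the saving of one dimension. It is a Lipschitz-coefficient form of the familiar supremum bound for quasimodes (see Koch, Tataru, and Zworski, 2007). We prove it with a multiplier of the kind introduced by Morawetz (1968).

**Lemma 3.** Let $2/\lambda\le r\le1$. Let $A$ be a smooth, symmetric, indefinite matrix field on $\bar B(y_0,r)$, with $A$, $A^{-1}$, and $DA$ bounded. Put $L=\operatorname{tr}(AD^2)$. There is a set $W\subset\bar B(y_0,r)$ such that, for all $h\in C^2$ and $|\alpha|\in\{1,2\}$,
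$$\big|\lambda^{2-|\alpha|}D^\alpha(K_\lambda*h)(y_0)\big|^2\le C\lambda^N\int_W\big(r|Lh|^2+r^{-1}|\nabla h|^2\big). \tag{5}$$
If $d=2$, then $W$ lies within $C/\lambda$ of two curves of length at most $Cr$. The constants depend on $A$ only through the stated bounds.

*Proof.* Take $y_0=0$.

*The case $d\ge3$.* Let $W$ be the whole ball. Extend $A$ to a bounded Lipschitz field by radial retraction. Put $\mathcal L=\operatorname{div}(A\nabla\,\cdot)$, so that $|\mathcal Lh-Lh|\le C|\nabla h|$.

Suppose first that $h$ has compact support, and set
$$\mathcal E=(\|\mathcal Lh\|_2+\|\nabla h\|_2)\|\nabla h\|_2 .$$
Take a smooth dyadic decomposition of $h$ into a low frequency part and real pieces $h_\mu$ of frequency comparable to $\mu=1,2,4,\dots$.

If $k_\mu$ is the convolution kernel producing $h_\mu$, then
$$\mathcal Lh_\mu-(\mathcal Lh)_\mu=\operatorname{div}\int k_\mu(y-y')\,[A(y)-A(y')]\nabla h(y')\,dy' .$$
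As an operator on $\nabla h$, this has kernel bounded by $C\mu^d(1+\mu|y-y'|)^{-d-1}$. Hence
$$\|\mathcal Lh_\mu\|_2\le C(\|\mathcal Lh\|_2+\|\nabla h\|_2).$$

Let $s=s_0/\mu$, with $s_0\ge1$ to be chosen, and define
$$\varrho=(s^2+|y|^2)^{1/2},\qquad\vartheta=s^2\varrho^{-3},\qquad X=A(0)\nabla\varrho .$$
Then $D^2\varrho\ge\vartheta I$ and $|D^j\varrho|\le C\varrho^{1-j}$. For $u=h_\mu$, integration by parts gives
$$-\int\mathcal Lu\,(2X\cdot\nabla u+u\operatorname{div}X)
=\int\Big\{2(A\nabla u)^\top D^2\varrho\,A(0)\nabla u-\nabla u^\top(X\cdot\nabla A)\nabla u+u\,A\nabla u\cdot\nabla\operatorname{div}X\Big\}.$$
Since $\|u\|_2\le C\mu^{-1}\|\nabla u\|_2$, the left side and the middle term are $O(\mathcal E)$. Since $|A-A(0)|\le C\varrho$, replacing $A$ by $A(0)$ in the other two terms also costs $O(\mathcal E)$. The last term then becomes
$$-\tfrac12\int u^2\operatorname{tr}\big(A(0)D^2\operatorname{div}X\big).$$
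Consequently
$$\int\vartheta|\nabla u|^2\le C\mathcal E+Cs^{-2}\int\vartheta u^2 .$$

Now $u$ is $\mu^{-1}$ times the convolution of $\nabla u$ with a fixed Schwartz kernel rescaled to width $1/\mu$. Also $\vartheta(y)\le\vartheta(y')(1+\mu|y-y'|)^3$. It follows that $\int\vartheta u^2\le C\mu^{-2}\int\vartheta|\nabla u|^2$, with $C$ independent of $s_0$. Fixing $s_0$ large absorbs this term and leaves
$$\int\mu(1+\mu|y|)^{-3}|\nabla h_\mu|^2\le C\mathcal E .$$

Because $\hat K$ is a Schwartz function, $D^\alpha(K_\lambda*h_\mu)(0)$ is the integral of $\nabla h_\mu$ against a kernel bounded by
$$C\min(1,\lambda/\mu)^{d+2}\,\mu^{d+|\alpha|-1}(1+\mu|y|)^{-d-2}.$$
By Cauchy–Schwarz its absolute value is at most
$$C\min(1,\lambda/\mu)^{d+2}\mu^{|\alpha|-1+(d-1)/2}\mathcal E^{1/2}.$$
The low frequency part contributes at most $C\|\nabla h\|_2$. Summing over $\mu$ bounds the left side of (5) by $C\lambda^N\mathcal E$.

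For general $h$, apply this bound to $\chi(y/r)(h-\bar h)$. Here $\bar h$ is the mean over the ball, and $\chi$ is a smooth cutoff supported in the unit ball and equal to one on $B(0,1/2)$. Poincaré's inequality gives (5).

*The case $d=2$.* The eigenvalues $a_1>0>a_2$ of $A$ are separated. So there are unit eigenvector fields $o_1,o_2$ with bounded first derivatives. Regard
$$X_\pm=\sqrt{a_1}\,o_1\pm\sqrt{-a_2}\,o_2$$
as differential operators. They satisfy
$$X_\pm X_\mp h=Lh+O(|\nabla h|),\qquad|\nabla h|\le C(|X_+h|+|X_-h|).$$
Let $\Phi_t^\pm$ be their flows for $0\le t\le cr$, started in $B_0=\bar B(0,1/\lambda)$. For small $c$ they remain in the ball. The fundamental theorem of calculus gives
$$|X_\mp h(y)|^2\le C\int_0^{cr}\big(r|Lh|^2+r^{-1}|\nabla h|^2\big)(\Phi^\pm_ty)\,dt .$$

Integrate over $y\in B_0$, and let $W$ be the union of the sets $\Phi_t^\pm B_0$. The flows are uniformly bi-Lipschitz, so $W$ has the stated shape. For small $c$, each trajectory advances in a fixed direction at a speed bounded below. A point therefore belongs to $\Phi_t^\pm B_0$ for a set of times of measure at most $C/\lambda$. Thus $\int_{B_0}|\nabla h|^2$ is at most $C/\lambda$ times the integral in (5). Finally, the left side of (5) is at most $C\lambda^4\int_{B_0}|\nabla h|^2$. ∎

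By duality, (5) expresses smoothed derivatives as linear combinations of $Lh$ and $\nabla h$. Put $\omega=1$ if $N=3$ and $\omega=N/2$ otherwise.

**Lemma 4.** In Lemma 3, suppose also that $r\ge8/\lambda$ and that $|D^iA|\le C\lambda^{i-1}$ for $1\le i\le m$. There are smooth $u,v$ supported in $B(y_0,3r/4)$ such that, for all $h\in C^2$,
$$\lambda^{2-|\alpha|}D^\alpha(K_\lambda*K_\lambda*h)(y_0)=\int(uLh+v\cdot\nabla h). \tag{6}$$
For $0\le i\le\beta$ they satisfy
$$\|D^iu\|_2+r\|D^iv\|_2\le C\lambda^i(\lambda^Nr)^{1/2},\qquad
\|D^iu\|_1+r\|D^iv\|_1\le C\lambda^i(\lambda r)^\omega. \tag{7}$$

*Proof.* Apply Lemma 3 with radius $r/2$. The Hahn–Banach and Riesz theorems give $u_0,v_0$ supported in $W$ that represent $\lambda^{2-|\alpha|}D^\alpha(K_\lambda*h)(y_0)$ in the form (6), with
$$\|u_0\|_2+r\|v_0\|_2\le C(\lambda^Nr)^{1/2}.$$
Apply this representation to $K_\lambda*h$. Integration by parts gives
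$$L(K_\lambda*h)(y)-K_\lambda*(Lh)(y)=\int Z(y,y')\cdot\nabla h(y')\,dy',$$
where
$$Z(y,y')=-\operatorname{div}_{y'}\{K_\lambda(y-y')[A(y)-A(y')]\}.$$
This kernel vanishes for $|y-y'|>1/\lambda$, and $|D^i_{y'}Z|\le C\lambda^{d+i}$ for $i\le\beta$.

Take $u=K_\lambda*u_0$ and $v=K_\lambda*v_0+\int u_0(y)Z(y,\cdot)\,dy$. Young's inequality gives the first bound in (7). The supports have measure at most $Cr^d$, and at most $Cr/\lambda$ when $d=2$. Cauchy–Schwarz then gives the second. ∎

## 3. Uniform Rate of Convergence

We now prove Theorem 1(i). A crude first estimate is refined in stages, each using fresh observations. When $N\ge4$, each stage also estimates the quadratic term in the determinant, following the approach of Bickel and Ritov (1988) to quadratic functionals.

Two devices are used throughout. First, all selections are made from a finite subset of $\mathcal M$ whose share maps form a $1/n$-net in $C^1(\mathcal Z)$. Such a subset exists by the Arzelà–Ascoli theorem. Let $\varphi^\natural$ be a member nearest the truth. If any step is undefined, the procedure returns a fixed member.

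Second, every scalar estimate is the median of $\lceil8(d+2)\log n\rceil$ independent copies. This is the usual median-of-means device. If one copy has root mean square error at most $s$, Chebyshev's and Hoeffding's inequalities put the median within $2s$ of the target, except with probability $n^{-d-2}$. There will be $O(n^d\log n)$ estimates. We argue on the event that all succeed. Its complement has probability $O(1/n)$, and the loss is bounded there.

### The first estimate

Use half the sample, and put $\tau=n^{-1/(d+5)}$. Partition share space into cubes $\mathcal C$ of side $\tau$. By Lemma 2, we can estimate $I(1_{\mathcal C})$ and $I(x1_{\mathcal C})$ to within $\tau^{d+2}$. Retain a cube if the first estimate is at least $\tau^{d+1}$, and let $\hat x_{\mathcal C}$ be the ratio of the second estimate to the first. For a retained cube,
$$\big|\hat x_{\mathcal C}-I(x1_{\mathcal C})/I(1_{\mathcal C})\big|\le C\tau .$$

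The set $P_{\mathcal C}=\{p:S(\log p)\in\mathcal C\}$ is then nonempty and has diameter at most $C\tau$. Each of its points is within $\eta+C\tau$ of $\hat x_{\mathcal C}$. If $P_{\mathcal C}\subset\mathcal X^\circ$, formula (4) improves this distance to $C\tau$.

Call a net member $\varphi'$ *admissible* if, for every $x\in\mathcal X_0^\eta$, the cube containing $S'(\log x)$ is retained and $|\hat x_{\mathcal C}-x|\le C_0\tau$. By (2) and (4), $\varphi^\natural$ is admissible for a large constant $C_0$, since the cubes in question have $I(1_{\mathcal C})\ge c\tau^d$.

Conversely, if $\varphi'$ is admissible, the cubes in question satisfy $P_{\mathcal C}\subset\mathcal X_0^{2\eta+C\tau}\subset\mathcal X^\circ$. So $P_{\mathcal C}$ is within $C\tau$ of $x$, and $|S'-S|\le C\tau$ on $\log\mathcal X_0^\eta$.

Choose an admissible $\varphi^{\rm in}$, and let $V(t)$ be the open $t$-neighborhood of $S^{\rm in}(\mathcal Z_0)$. By (2), there is a constant $t_0>0$ such that $T$ and all admissible $T'$ are defined on $V(4t_0)$, with $|T'-T|\le C\tau$ there. Their second derivatives are bounded, so interpolation gives
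$$|DT'-DT|\le C\tau^{1/2}\qquad\text{on }V(3t_0).$$

### The stages

Write $\gamma=\gamma_-$. For a small constant $c_0\le\min(1,t_0/2)$, define
$$\lambda_j=2^{-j}(n/\log n)^{1/(2\beta+N+1-\gamma)},\qquad r_j=\frac{c_0\lambda_j^{\gamma-1}}{(j+1)^2},\qquad V_j=V\Big(t_0+\sum_{i<j}r_i\Big).$$
All $V_j$ lie in $V(2t_0)$. Measure error at stage $j$ by
$$\Delta_j(\varphi')=\lambda_j^\beta\sup_{V_j}\big(\lambda_j|T'-T|+|DT'-DT|\big).$$
Let $j^*$ be the first index with $\lambda_j\le\tau^{-1/(3\beta+3)}$. Then $j^*=O(\log n)$ and $\Delta_{j^*}(\varphi^{\rm in})\le1$. Also $\lambda_jr_j\to\infty$ uniformly over $j\le j^*$.

We show that, for suitable constants $c_0$ and $M\ge1$, an admissible $\varphi'$ with $\Delta_{j+1}\le M$ can be replaced by one with $\Delta_j\le M$. Until these two are chosen, constants $C$ depend on neither.

Write $\lambda=\lambda_j$, $r=r_j$, and $\delta=\lambda^{-\beta}$. Give stage $j$ a fresh set of $\lfloor n/(4(j+1)^2)\rfloor$ observations. Each copy entering a median then has three independent blocks of size
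$$\ell\ge c(j+1)^2\lambda^{2\beta+N+1-\gamma},\qquad\text{so that}\qquad\frac{\lambda^N}{r\ell}\le\frac{C\delta^2}{c_0}. \tag{8}$$

Fix $y_0\in V_j$. On $B(y_0,r)\subset V_{j+1}$ put
$$\tilde T=K_\lambda*T',\qquad A=(D\tilde T)^{-1},\qquad\tilde J=\exp\Big(\sum_i\tilde T_i\Big)|\det D\tilde T| .$$
The field $A$ satisfies the conditions of Lemma 4. Symmetry of the Jacobians gives $T-\tilde T=\nabla h$ on the ball. We have $|D^mh|\le C$ and $|\nabla h|\le CM\lambda^{1-m}$. Interpolation on balls of radius $1/\lambda$ shows that the vector $\mathbf h=(\lambda\nabla h,D^2h)$ satisfies
$$|D^i\mathbf h|\le CM\delta\lambda^i,\qquad0\le i\le\beta. \tag{9}$$

Write $h_i=\partial_ih$ and $G_i=(\exp h_i-1)J/\tilde J$. Since $J/\tilde J=\exp(\sum_i h_i)\det(I+AD^2h)$, Taylor's formula gives
$$J/\tilde J=1+\sum_ih_i+Lh+\mathbf h^\top B_0\mathbf h+O(|\mathbf h|^3),\qquad
\lambda G_i=\lambda h_i+\mathbf h^\top B_i\mathbf h+O(|\mathbf h|^3).$$
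The symmetric matrices $B_i$ are known polynomials in $A$ and $1/\lambda$.

For a vector function $v$ supported in the ball, let
$$F_v(x,y)=\tilde J(y)^{-1}\sum_iv_i(y)\big[x_i\exp(-\tilde T_i(y))-1\big].$$
By (4), $I(F_v)=\int v\cdot G$. Now take $u,v$ from Lemma 4 and set
$$F=u/\tilde J+F_{v-u\mathbf 1},\qquad\Psi=uB_0+\lambda^{-1}\sum_i(v_i-u)B_i .$$
The expansions, (6), (7), and the vanishing moments of $K$ give
$$\lambda^{2-|\alpha|}D^\alpha h(y_0)=I(F)-\int u-\int\mathbf h^\top\Psi\mathbf h+O\big(\delta+M^3\delta^3(\lambda r)^\omega\big). \tag{10}$$
Also, by (7),
$$\|\Psi\|_2^2\le C\lambda^Nr,\qquad\|D^i\Psi\|_1\le C\lambda^i(\lambda r)^\omega\quad(i\le\beta). \tag{11}$$
Lemma 2, (7), and (8) show that the first block estimates $I(F)$ with root mean square error at most $Cc_0^{-1/2}\delta$.

If $N=3$, estimate the quadratic term in (10) by zero. Its size is at most $CM^2\delta^2\lambda r\le Cc_0M^2\delta$, and the cubic remainder is $o(\delta)$.

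### The quadratic term

Suppose $N\ge4$. Put $\kappa=(2\beta-3\gamma)/(N+3)$ and $\Lambda=\lambda^{1+\kappa}$. Then
$$\kappa\ge0,\qquad\gamma+\kappa<\beta,\qquad\gamma N/2\le\beta+2\beta\kappa,\qquad\gamma N<4\beta. \tag{12}$$
The first inequality follows from $3(N+4\beta+3)\le N^2+3N+12\beta$. The second follows from $\gamma\le1\le\beta$. The third says that $\gamma$ is at most the fraction defining $\gamma_-$. The fourth is immediate if $N<4\beta$; otherwise $\kappa<1/2$, and it follows from the third. By the fourth, the cubic remainder in (10) is $o(\delta)$.

Let $\mathbf g=(\lambda G,DG)$. From
$$G_i-h_i=(\exp h_i-1-h_i)+(\exp h_i-1)(J/\tilde J-1)$$
and (9), we get $|\mathbf g-\mathbf h|\le CM^2\delta^2$.

Let $\mathcal K$ denote convolution with $K_\Lambda$, and put $P=2\mathcal K-\mathcal K^2$, so that $1-P=(1-\mathcal K)^2$. Since $\mathcal K$ is symmetric,
$$\int\mathbf h^\top\Psi\mathbf h-\int(P\mathbf h)^\top\Psi P\mathbf h
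=\int[(1-\mathcal K)\mathbf h]^\top(1-\mathcal K)[\Psi(\mathbf h+P\mathbf h)] .$$
By (9) and (11), the first factor on the right is at most $CM\Lambda^{-\beta}$ uniformly. The second is at most $CM\Lambda^{-\beta}(\lambda r)^\omega$ in $L^1$. Replacing $P\mathbf h$ by $P\mathbf g$ adds a cubic error. Therefore (12) gives
$$\Big|\int\mathbf h^\top\Psi\mathbf h-\int(P\mathbf g)^\top\Psi P\mathbf g\Big|\le Cc_0M^2\delta+o(\delta). \tag{13}$$

The function $P\mathbf g$ is the convolution of $G$ with a known kernel whose $L^1$ norm is at most $C\Lambda$ and whose squared $L^2$ norm is at most $C\Lambda^{d+2}$. Each of its values has the form $I(F_v)$. Applied to the two remaining blocks, Lemma 2 gives independent estimates $\hat{\mathbf g}_1,\hat{\mathbf g}_2$. By linearity, for any fixed function $\phi$ supported in $B(y_0,3r/4)$ and any $y$ in that ball,
$$E\Big|\int\phi^\top(\hat{\mathbf g}_i-P\mathbf g)\Big|^2\le\frac{C\Lambda^2\|\phi\|_2^2}{\ell},\qquad
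E|\hat{\mathbf g}_i(y)-P\mathbf g(y)|^2\le\frac{C\Lambda^{d+2}}{\ell}.$$

Estimate the quadratic term by $\int\hat{\mathbf g}_1^\top\Psi\hat{\mathbf g}_2$. It differs from $\int(P\mathbf g)^\top\Psi P\mathbf g$ by
$$\int(\hat{\mathbf g}_1-P\mathbf g)^\top\Psi\hat{\mathbf g}_2+\int(P\mathbf g)^\top\Psi(\hat{\mathbf g}_2-P\mathbf g).$$
Condition on $\hat{\mathbf g}_2$ in the first integral. The mean square of the difference is at most
$$C\frac{\Lambda^2\lambda^Nr}{\ell}\Big(M^2\delta^2+\frac{\Lambda^{d+2}}\ell\Big)
=C\frac{\lambda^N}{r\ell}\Big((Mr\Lambda\delta)^2+\frac{r^2\Lambda^{N+3}}{\ell}\Big)\le\frac{C\delta^2}{c_0}. \tag{14}$$
Here $r\Lambda\delta\to0$ by (12), and $r^2\Lambda^{N+3}\le\lambda^{2\beta+N+1-\gamma}\le C\ell$ by (8).

### Completion of the proof

For every $N\ge3$ we have now estimated $\lambda\nabla h(y_0)$ and $D^2h(y_0)$, and hence $\lambda T(y_0)$ and $DT(y_0)$, to within
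$$C(c_0^{-1/2}+c_0M^2)\delta .$$
Do this at each point of a $1/n$-net of $V_j$ with $O(n^d)$ points. Select the admissible member whose largest discrepancy from these estimates is least. Comparison with $\varphi^\natural$, and passage between grid points, cost only $O(\lambda/n)=o(\delta)$. The selected member therefore satisfies
$$\Delta_j\le C_1(c_0^{-1/2}+c_0M^2)$$
for a constant $C_1\ge1$. Put $M=2C_1c_0^{-1/2}$, and take $c_0$ so small that $4C_1^2\le c_0^{-1/2}$. Then $\Delta_j\le M$, which completes the induction.

Let $\hat\varphi$ be the member selected at stage zero. For $z\in\mathcal Z_0$, the point $y=\hat S(z)$ lies in $V_0$. Hence $|T(y)-z|\le M\lambda_0^{-\beta-1}$, which gives $|\hat S(z)-S(z)|=O(\lambda_0^{-\beta-1})$. Moreover,
$$D^2\hat\varphi(z)=D\hat T(y)^{-1}=D^2\varphi(T(y))+O(\lambda_0^{-\beta})=D^2\varphi(z)+O(\lambda_0^{-\beta}).$$
Shares are bounded below, and $\lambda_0^{-\beta}=\rho_n(\gamma_-)$. This proves (i). ∎

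## 4. Lower Bounds

We begin with notation common to parts (ii) and (iii). Take $U$ as in Lemma 1. Choose orthonormal coordinates $y=(y_1,y_*)$ centered at the center of $U$, in which $A(0)$ is diagonal with positive first entry. Below, $\varepsilon$ is a small fixed number, and constants do not depend on it.

Under $\varphi_H$ an observation has density
$$p_H(x,y)=w(x)|\det DT_0(y)|\;q(T_0(y)+\nabla H(y)\mid x)\det(I+AD^2H(y)). \tag{15}$$
Its support depends on $H$, so we use an enlarged reference density. Given a density $\bar p\ge\frac34p_0$, set
$$p_*=(1-n^{-2})\bar p+n^{-2}p_{\rm unif},\qquad\|F\|_*^2=\iint F^2/p_* .$$
Here $p_{\rm unif}$ is $w(x)$ times the uniform density on the unit cube of shares. Then $\|\bar p-p_*\|_*^2\le Cn^{-2}$.

Put $Q(x,y)=[q(T_0(y)\mid x)+n^{-2}]^{1/2}$. Assumption 3 and a Taylor expansion of sufficiently high order give, for any fixed $c>0$,
$$|D_z^\alpha q(T_0(y)+t\mid x)|\le CQ(x,y)\qquad\text{for }y\in U,\ |\alpha|\le2,\ |t|\le n^{-c}. \tag{16}$$
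Since $p_*\ge cwQ^2$ for $y\in U$, we also have, for $G$ supported in $U$,
$$|F(x,y)|\le w(x)Q(x,y)G(y)\quad\Longrightarrow\quad\|F\|_*\le C\|G\|_2. \tag{17}$$

### Focusing waves: proof of Theorem 1(ii)

We use the geometric optics construction of Lax (1957). Choose $\theta_0\in\mathbb R^{d-1}$ so that $(1,\theta_0)$ is a null vector of the quadratic form $A(0)$. The derivative of that form in its first argument is nonzero there. The method of characteristics therefore gives a smooth phase near $(0,\theta_0)$ with
$$\nabla_y\Phi^\top A(y)\nabla_y\Phi=0,\qquad\Phi(0,y_*,\theta)=y_*\cdot\theta .$$
Let $\chi$ be a smooth cutoff equal to one near $0$, and let $\nu$ be a smooth probability density supported near $\theta_0$. Put $\lambda=(n/\log n)^{1/(2\beta+N)}$. For $o\in\mathbb R^{d-1}$ define
$$H_o(y)=\varepsilon\lambda^{-m}\chi(y)\int\cos\big(\lambda[\Phi(y,\theta)-o\cdot\theta]\big)\nu(\theta)\,d\theta .$$
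Then $\|D^jH_o\|_\infty\le C\varepsilon\lambda^{j-m}$ for $j\le m$. By Lemma 1, $\varphi_{H_o}\in\mathcal N$ when $\varepsilon$ is small.

If the supports are small enough, then on them
$$|\nabla_{y_*}[\Phi(y,\theta)-\Phi(y,\theta')]|\ge|\theta-\theta'|/2 .$$
Higher $y_*$-derivatives of this phase difference are $O(|\theta-\theta'|)$. Expand the squared $L^2$ norm of an oscillatory integral with phase $\lambda[\Phi-o\cdot\theta]$ and a fixed smooth amplitude on these supports. Integrating by parts $d$ times in $y_*$ bounds it by
$$C\iint(1+\lambda|\theta-\theta'|)^{-d}\,d\theta\,d\theta'\le C\lambda^{-(d-1)},$$
the integrals being over the support of $\nu$. In $LH_o$ the term of highest order in $\lambda$ vanishes, by the choice of $\Phi$. Thus
$$\|\nabla H_o\|_2+\|LH_o\|_2+\lambda^{-1}\|D^2H_o\|_2\le C\varepsilon\lambda^{-\beta-N/2}.$$
Because $\beta\ge1$, the nonlinear terms of the determinant are $O(\lambda^{-1}|D^2H_o|)$. Take $\bar p=p_0$. Then (15)–(17) give
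$$n\,\mathrm{KL}(p_{H_o},p_*)\le n\|p_{H_o}-p_*\|_*^2\le C\varepsilon^2\log n+o(1).$$

Near the origin on $\{y_1=0\}$, the Laplacian of $H_o$ in $y_*$ is
$$-\varepsilon\lambda^{-\beta}\int|\theta|^2\cos\big(\lambda\theta\cdot(y_*-o)\big)\nu(\theta)\,d\theta .$$
By the Riemann–Lebesgue lemma, its magnitude is less than half its peak once $|y_*-o|\ge C/\lambda$. Choose $M\asymp\lambda^{d-1}$ foci $o$ near the origin with that spacing. By (3), the corresponding elasticity functions are pairwise at least $c\varepsilon\lambda^{-\beta}$ apart.

Fano's inequality (see Tsybakov, 2009) says that any test among these $M$ laws has maximal error probability at least
$$1-\frac{\max_o n\,\mathrm{KL}(p_{H_o},p_*)+\log2}{\log M}.$$
For small $\varepsilon$ this exceeds $1/2$. Since $\lambda^{-\beta}=\rho_n(1)$, part (ii) follows. ∎

### Waves concealed by wrinkles: proof of Theorem 1(iii)

Cutting a wave off near its focus reduces $\|\nabla h\|_2$ but enlarges $\|Lh\|_2$. We cancel $Lh$ by the mean effect of finer random wrinkles. The use of fast oscillations to produce a slow quadratic effect comes from Nash (1954) and, for Monge–Ampère equations, Lewicka and Pakzad (2017). Concealment by random signs is the device of Birgé and Massart (1995) for integral functionals. We vary the *probability* that a wrinkle is present. The mean effect is linear in that probability, which permits exact cancellation.

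Here $A=\Gamma$ is the constant Hessian of $\varphi_0$. Define
$$\lambda=n^{1/(2\beta+N+1-\gamma_+)},\qquad R=\lambda^{\gamma_+},\qquad k=(\lambda^4R^{d-2})^{1/(4\beta+d)},\qquad\Lambda=k\lambda .$$
Since $N\ge4\beta+6$, we have $\gamma_+<1$. Thus $R/\lambda\to0$, while $R,k\to\infty$. Substitution of the formula for $\gamma_+$ gives
$$n=\lambda^{2\beta+d+2}/R,\qquad k^{4\beta+d}=\lambda^4R^{d-2},\qquad R^{d/2}=\lambda^\beta k^{2\beta+2}. \tag{18}$$

**The wrinkles.** Let $\psi$ be smooth, radial, and supported in the open unit ball, with $\int\nabla\psi\nabla\psi^\top=2I$. Put $\psi_\Lambda(y)=\varepsilon\Lambda^{-m}\psi(\Lambda y)$.

Take a Poisson process of intensity $\Lambda^d$, and delete every point that has another within distance $2/\Lambda$. This is Matérn's hard-core process, with intensity $c_d\Lambda^d$ for a constant $c_d>0$. Keep each surviving point $o$ independently with probability $\pi(o)$, and give it an independent fair sign. Set
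$$\zeta(y)=\sum_o\pm\psi_\Lambda(y-o).$$
The summands have disjoint supports, so $|D^j\zeta|\le C\varepsilon\Lambda^{j-m}$ for $j\le m$. For the same reason, any continuous $F$ satisfies
$$EF(\nabla\zeta(y),D^2\zeta(y))=F(0,0)+c_d\Lambda^d\int\pi(y-o)\Big[\tfrac12\sum_\pm F\big(\pm\nabla\psi_\Lambda(o),\pm D^2\psi_\Lambda(o)\big)-F(0,0)\Big]do. \tag{19}$$

The kernel corresponding to the determinant is
$$\Omega=c_d\Lambda^d\Big[\tfrac12\sum_\pm\det(I\pm\Gamma D^2\psi_\Lambda)-1\Big].$$
Write $\det(I+t\Gamma D^2\psi)=1+\sum_{j\ge1}t^jE_j$. Each $E_j$ is even. Each also has integral zero, by the change of variables $y\mapsto y+t\Gamma\nabla\psi$ for small $t$. Only even $j$ contribute to $\Omega$. With $s=c_d\varepsilon^2\lambda^2\Lambda^{-2\beta-2}$, Taylor's formula therefore gives
$$\|\Omega*v\|_p\le Cs\lambda^{-2}\|D^2v\|_p,\qquad p=2,\infty. \tag{20}$$

Direct differentiation verifies the identity
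$$2E_2=\sum_{i,j}\partial_i\partial_j\big[(\Gamma\nabla\psi)_i(\Gamma\nabla\psi)_j-\Gamma_{ij}\nabla\psi^\top\Gamma\nabla\psi\big].$$
Hence $\hat E_2(\xi)=-|\Gamma\xi|^2+(\operatorname{tr}\Gamma)\,\xi^\top\Gamma\xi+O(|\xi|^4)$, while $\hat E_j(\xi)=O(|\xi|^2)$ for all $j$. Uniformly on compact subsets of the cone $\xi^\top\Gamma\xi=0$,
$$\hat\Omega(\lambda\xi)=-s\,\big(|\Gamma\xi|^2+o(1)\big). \tag{21}$$

**The wave.** Near $(1,\theta_0)$ the cone is the graph $\xi(\theta)=(\xi_1(\theta),\theta)$, where $\xi_1=(\theta^\top B\theta)^{1/2}$ for a nonsingular symmetric $B$. The Hessian of $\xi_1$ is a rank one modification of $B/\xi_1$, so its rank is at least $d-2$. Define
$$Y(y)=\int\cos(\xi(\theta)\cdot y)\,\nu(\theta)\,d\theta .$$
Then $LY=0$.

Littman's (1963) theorem states that a smooth, compactly supported density on a hypersurface with at least $l$ nonzero principal curvatures has Fourier transform $O(|y|^{-l/2})$. That theorem, and Plancherel's theorem in $y_*$, give respectively
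$$|D^\alpha Y(y)|\le C_\alpha(1+|y|)^{-(d-2)/2},\qquad\int_{|y|\le R}|D^\alpha Y|^2\le C_\alpha R. \tag{22}$$

Now let $\chi$ be a smooth cutoff supported in the unit ball and equal to one on $B(0,1/2)$. Set
$$v(y)=\varepsilon^3s^{-1}\lambda^{-m}\chi(\lambda y/R)\,Y(\lambda y),\qquad h=\Omega*v,\qquad\pi_1=-Lv .$$
Convolution commutes with $L$, so
$$Lh+\Omega*\pi_1=0. \tag{23}$$
By (18) and (22), $\|D^jv\|_2\le C\varepsilon^3s^{-1}\lambda^{j-1}n^{-1/2}$. Using (20), we obtain for $j\le m$
$$\|D^jh\|_\infty\le C\varepsilon^3\lambda^{j-m},\qquad\|D^jh\|_2\le C\varepsilon^3\lambda^{j-1}n^{-1/2}. \tag{24}$$
Every nonzero term of $Lv$ contains a derivative of the cutoff. So (22) and (18) give
$$|\pi_1|\le C\varepsilon^3s^{-1}\lambda^{-\beta}R^{-d/2}\le C\varepsilon .$$
Take $\varepsilon$ small enough that $|\pi_1|\le1/4$. The cutoff equals one on the support of $\Omega$, so (21) yields
$$\operatorname{tr}D^2h(0)=\varepsilon^3\lambda^{-\beta}\Big[\int|\xi(\theta)|^2|\Gamma\xi(\theta)|^2\nu(\theta)\,d\theta+o(1)\Big]. \tag{25}$$

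**The two priors.** Let $\pi_0=\frac14\,1\{|y|\le R/\lambda\}$.

- Under prior 0, take $H=\zeta$ with $\pi=\pi_0$.
- Under prior 1, take $H=h+\zeta$ with $\pi=\pi_0+\pi_1$.

Every realization is smooth, is supported in $B(0,2R/\lambda)\subset U$, and has $\|H\|_{C^m}\le C\varepsilon$. Both priors therefore live on $\mathcal N$. Since $|D^2\zeta|=o(\lambda^{-\beta})$, equations (3) and (25) show that the elasticities at $T_0(0)$ are at least $c\varepsilon^3\lambda^{-\beta}$ apart for any two realizations from different priors.

It remains to show that the data cannot distinguish the priors. Let $\bar p_i$ be the mean of $p_H$ under prior $i$. Under prior 0, a given $y$ is covered by a wrinkle with probability at most $1/4$. So $\bar p_0\ge\frac34p_0$, and we may define $p_*$ from $\bar p=\bar p_0$.

**The means are close.** Fix $(x,y)$, and omit the factor $w(x)|\det\Gamma|^{-1}$ in (15). Write $q_0$ and $\nabla q_0$ for $q$ and its $z$-gradient at $T_0(y)$.

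The first and second derivatives of $h$ and $\zeta$ are all $O(1/\lambda)$. By (16), adding $h$ to any realization of $\zeta$ changes the density by
$$q_0Lh+O\big(Q\,[\,|\nabla h|+\lambda^{-1}|D^2h|\,]\big). \tag{26}$$
By (19) and a second order expansion of $q$, changing $\pi_0$ to $\pi_0+\pi_1$ changes the mean of $p_\zeta$ by
$$q_0\,\Omega*\pi_1+\nabla q_0\cdot(\Omega_1*\pi_1)+O\big(Q\,s\lambda^{-2}\,|\pi_1|*\Lambda^d1_{B(0,1/\Lambda)}\big), \tag{27}$$
where
$$\Omega_1=\tfrac12c_d\Lambda^d\sum_\pm\pm\nabla\psi_\Lambda\,\det(I\pm\Gamma D^2\psi_\Lambda).$$
This kernel is odd, is supported in $B(0,1/\Lambda)$, and has $L^1$ norm at most $C\varepsilon^2\Lambda^{-2\beta-1}$. Therefore
$$\|\Omega_1*\pi_1\|_2\le Cs\lambda^{-2}\|\nabla\pi_1\|_2\le C\varepsilon^3n^{-1/2}.$$
The factor multiplying $Q$ in the remainder of (27) obeys the same $L^2$ bound. So does the one in (26), by (24). The leading terms of (26) and (27) cancel, by (23). From (17) we conclude that
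$$n\|\bar p_i-p_*\|_*^2\le C\varepsilon^6+o(1),\qquad i=0,1. \tag{28}$$

**The fluctuations are undetectable.** Fix a prior, and let $\mathbb P_i$ be the resulting mixture law of the whole sample. Put $\bar F=\bar p_i-p_*$ and $F=p_H-\bar p_i$, and let $F'$ be an independent copy of $F$. Then
$$1+\chi^2(\mathbb P_i,p_*^{\otimes n})=E\big(1+\langle\bar F+F,\bar F+F'\rangle_*\big)^n\le E\exp\big(n\langle\bar F+F,\bar F+F'\rangle_*\big).$$
The inequality holds because the base of the power is nonnegative.

By (16), $|F|\le C\varepsilon\Lambda^{-\beta}wQ$, and $F$ vanishes for $|y|>2R/\lambda$. Cover that ball by $O((kR)^d)$ lattice cubes $\mathcal C$ of side $1/\Lambda$. A subscript $\mathcal C$ will denote restriction of the norm or inner product to $y\in\mathcal C$. By (17),
$$\|F\|_{\mathcal C}^2\le t^2:=C\varepsilon^2\Lambda^{-2\beta-d}.$$
The variables
$$X_{\mathcal C}=n\big[\langle\bar F,F+F'\rangle_{\mathcal C}+\langle F,F'\rangle_{\mathcal C}\big]$$
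have mean zero and satisfy $|X_{\mathcal C}|\le2nt\|\bar F\|_{\mathcal C}+nt^2$.

Each $X_{\mathcal C}$ depends only on the marked Poisson points within $3/\Lambda$ of its cube. Cubes whose indices agree modulo eight therefore give mutually independent variables. Apply Hölder's inequality across the $8^d$ classes and Hoeffding's lemma within each. This gives
$$\log\big(1+\chi^2(\mathbb P_i,p_*^{\otimes n})\big)\le n\|\bar F\|_*^2(1+Cnt^2)+C(kR)^d(nt^2)^2 .$$
By (18),
$$(kR)^d(nt^2)^2=C\varepsilon^4\lambda^4R^{d-2}k^{-4\beta-d}=C\varepsilon^4 .$$
Together with (28), this makes both $\chi^2$ divergences as small as we wish. For small $\varepsilon$, the total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is at most $1/2$.

The error probabilities of any test between the priors then sum to at least $1/2$. Their separation implies $\mathcal R_n(\mathcal N)\ge c\varepsilon^3\lambda^{-\beta}$, which is (iii). ∎

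### Proof of Proposition 1

Let $\xi$ be a unit vector in the kernel of the Hessian of $\varphi_0$, and put
$$\varphi_\pm(z)=\varphi_0(z)\pm\varepsilon\lambda^{-m}\cos(\lambda\xi\cdot z).$$
For small $\varepsilon$, both lie in $\mathcal N$. At a point of $\mathcal Z_0$ where the cosine equals one, their shares agree and their elasticities differ by at least $c\varepsilon\lambda^{-\beta}$.

Translation by $\pi\xi/\lambda$ interchanges the share maps $S_+$ and $S_-$. For measurable $F$ with $|F|\le1$, the function $G=F\circ S_+-F\circ S_-$ thus changes sign under this translation. In $\int G(z)q(z\mid x)\,dz$, we may therefore replace $q$ by $\pm2^{-l}$ times its $l$th finite difference with that step.

Since $q$ is smooth and compactly supported, uniformly in $x$, the two laws of one observation are within $C_l\lambda^{-l}$ in total variation, for every $l$. Take $\lambda=n^{c'}$ with any $c'>0$, and choose $l>1/c'$. The total variation distance between the two sample laws tends to zero. Hence $\mathcal R_n(\mathcal N)$ is at least a constant multiple of $n^{-c'\beta}$. Since $c'$ is arbitrary, the proposition follows. ∎

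## Footnotes

1. Let $s$ be the vector of all $N$ shares, $D_s=\operatorname{diag}(s)$, and $\Sigma$ the full Allen matrix. By the principal elasticities $\sigma_1,\dots,\sigma_d$ we mean the eigenvalues of $-D_s^{1/2}\Sigma D_s^{1/2}$ on the orthogonal complement of $\sqrt s$. The Hessian of log cost in all $N$ log prices is $D_s\Sigma D_s+D_s-ss^\top$, and it annihilates the vector of ones. It follows that the eigenvalues of $D^2\varphi$ have the signs of $1-\sigma_1,\dots,1-\sigma_d$. Concavity of cost requires only that each $\sigma_k\ge0$.
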